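# Short Lotteries: How Many Sites a Strategyproof and Proportionally Fair Facility Location Mechanism Needs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aziz, Lam, Suzuki and Walsh showed that a strategyproof facility location mechanism must randomize to achieve Strong Proportionality. With $n$ agents, their Random Rank and AverageOrRandomRank mechanisms randomize over up to $n$ and $n+1$ locations, which we call *sites*. We study how far this number can be reduced by mechanisms on the unit interval that are strategyproof in expectation. For every $n$, three sites suffice for Strong Proportionality in expectation, and five suffice for Strong Proportional Fairness in expectation. If every agent must do as well in expectation as under Random Rank, then $n$ sites are necessary in the worst case. Our main theorem shows that with an additive loss of $\varepsilon$ and $n\ge 1/\varepsilon$ agents, the optimal number of sites is $\Theta(\log(1/\varepsilon))$. Universally truthful mechanisms need $\Omega(\varepsilon^{-1/2})$ sites for the same guarantee, which is exponentially more.

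## 1 Introduction

In the facility location problem, agents report points on an interval, and a planner chooses one point at which to build. Every agent wants the facility nearby. Aziz et al. [2] proposed *Strong Proportionality* as a minimal standard of fairness: if the agents form two co-located groups, the groups should bear equal total costs. They proved that this is impossible for deterministic strategyproof mechanisms. They also proved that Random Rank, which selects a uniformly random order statistic of the reports, is the only universally truthful and universally anonymous mechanism meeting the standard in expectation. Under strategyproofness in expectation, they improved ex-post fairness by mixing Random Rank with the average.

Both mechanisms keep every agent's location in play until the draw. A planner may prefer a shortlist, since each candidate site has to be surveyed and announced, and a short lottery is easier to audit. The impossibility result only rules out a list of length one. This leaves a gap between $2$ and $n$.

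The difficulty comes entirely from incentives. The average alone meets every fairness axiom in this paper, but it can be manipulated. Under the mixture, an agent who exaggerates to pull the average also pushes away the site at its own report. A short lottery cannot give each agent such a site.

**Contributions.** First, we give a three-site mechanism that satisfies Strong Proportionality in expectation and agrees with AverageOrRandomRank-$\frac12$ on all two-group profiles. Three sites are necessary if the average is to have positive probability on such a profile. Second, we achieve Strong Proportional Fairness (SPF) in expectation with five sites. Third, we ask that every agent do as well as under Random Rank, a requirement we call *Random Rank Share*. Here Random Rank has the optimal number of sites, and AverageOrRandomRank-$\frac12$ has the optimal worst-case entropy up to $o(1)$ bits. Finally, our main result determines, up to a constant factor, how many sites are needed to meet this requirement within $\varepsilon$ when $n\ge1/\varepsilon$. Table 1 collects the bounds. Proofs omitted from the body are in the appendix.

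| Fairness in expectation | Truthfulness | Sites used in [2] | This paper |
|---|---|---|---|
| Strong Proportionality | in expectation | $n$ | at most $3$ |
| Strong Proportionality, with the average drawn with probability $\frac12$ on two-group profiles | in expectation | $n+1$ | exactly $3$ |
| SPF | in expectation | $n$ | at most $5$ |
| Random Rank Share | in expectation | $n$ | exactly $n$ |
| $\varepsilon$-Random Rank Share | in expectation | $n$ | $\Theta(\log(1/\varepsilon))$ |
| $\varepsilon$-Random Rank Share | universal | $n$ | $\Omega(\varepsilon^{-1/2})$ |

*Table 1: Worst-case number of sites on $[0,1]$. The lower bounds in the last two rows assume $n\ge1/\varepsilon$. No lower bound assumes anonymity or continuity.*

## 2 Related Work

**Proportional fairness.** The closest work is [2]. SPF is due to Aziz et al. [1], who also study the Uniform Phantom mechanism of [4, 7]. This is the Phantom mechanism [12] with phantoms at $1/n,\dots,(n-1)/n$. Our three-site mechanism rescales these phantoms to the range of the reports. Feldman and Wilf [6] studied the even mixture of the average and a random dictator for the least squares objective.

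**Small lotteries in facility location.** The left-right-middle mechanism of Procaccia and Tennenholtz [13] has three sites, but it ignores group sizes. Our three-site mechanism reduces to it when $n=2$. Golomb and Tzamos [9] reduce two-agent mechanisms to five points while preserving the additive error for the maximum cost. Procaccia et al. [14] limit randomness through the variance of the outcome.

**The power of randomization.** Cai et al. [3] and Jia and Peng [10] obtain low metric distortion from constant-size lists of candidates, without incentive constraints. Dobzinski and Dughmi [5] separate universal truthfulness from truthfulness in expectation in auctions. We know of no earlier bounds on the support size of proportionally fair truthful lotteries beyond those implicit in [2].

## 3 Preliminaries

There are $n\ge2$ agents, with location profile $x\in[0,1]^n$. We write $x_{\min}$, $x_{\max}$ and $\mu_x$ for its minimum, maximum and average. A randomized mechanism $f$ is a distribution over maps $[0,1]^n\to[0,1]$. Its *cost function* at $x$ is
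$$u_x(t)=\mathbb E\,|t-f(x)|.$$

The mechanism is *strategyproof in expectation* if $u_x(x_i)\le u_{x'}(x_i)$ whenever $x'$ differs from $x$ only in coordinate $i$. It is *universally truthful* if each realization is strategyproof, and *universally anonymous* if each realization is invariant under permuting the agents. It is *ex-post efficient* if its output always lies in $[x_{\min},x_{\max}]$.

**Definition 1 (Sites).** The *sites* of $f$ at $x$ are the points in the support of $f(x)$. The number of sites that $f$ *uses* is the supremum of their number over all profiles.

Sites and their probabilities may depend on the profile. We specify mechanisms by giving a lottery for each profile. Evaluating all these lotteries at one uniformly random quantile gives a distribution over deterministic mechanisms. If the lottery depends only on the sorted profile, as all of ours do, the result is universally anonymous.

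*Random Rank* draws a uniformly random order statistic of $x$. *AverageOrRandomRank-$\frac12$* chooses $\mu_x$ with probability $\frac12$ and otherwise runs Random Rank.

We use three standard facts.

**(F1) Cost functions.** The function $u_x$ is convex, with right derivative $2\Pr[f(x)\le t]-1$. Conversely, suppose $u$ is a maximum of $k$ affine functions with slopes in $[-1,1]$, and $u(0)+u(1)=1$. Then on $[0,1]$ it is the cost function of a lottery with at most $k+1$ sites. Indeed, take the lottery on $[0,1]$ with distribution function $(1+u'_+)/2$ on $[0,1)$. Its cost function has the same derivative as $u$ and the same sum of endpoint values.

**(F2) Co-located groups** [11]. Suppose $f$ is strategyproof in expectation, and $x'$ differs from $x$ only for agents located at $t$ in $x$. Then $u_x(t)\le u_{x'}(t)$, as we see by changing their reports one at a time.

**(F3) Order statistics.** If an agent at $t$ raises its report, no order statistic falls, and those below $t$ do not change. The mirror statement holds if it lowers its report. Thus each order statistic stays fixed or *moves away from $t$*, without crossing $t$.

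## 4 Proportional Fairness Axioms

**Definition 2** [1, 2]. A mechanism satisfies *SPF in expectation* if, for every profile $x$ and every set $S$ of agents lying in an interval of length $r$,
$$u_x(x_i)\le \frac{n-|S|}{n}(x_{\max}-x_{\min})+r\qquad\text{for all } i\in S.$$
It satisfies *Strong Proportionality in expectation* if this holds for $r=0$ on profiles with at most two distinct locations.

Define
$$L_x(t)=\frac1n\sum_i(t-x_i)^+,\qquad W_x(t)=\frac1n\sum_i(x_i-t)^+,\qquad D_x=L_x+W_x.$$
Then $D_x$ is the cost function of Random Rank, and $L_x(t)-W_x(t)=t-\mu_x$.

**Definition 3 (Random Rank Share).** A mechanism satisfies *$\varepsilon$-Random Rank Share* if $u_x(x_i)\le D_x(x_i)+\varepsilon$ for all $x$ and $i$. We omit $\varepsilon$ when it is zero.

On two-group profiles, Random Rank Share is precisely Strong Proportionality in expectation. On general profiles it implies SPF in expectation. AverageOrRandomRank-$\frac12$ satisfies it by convexity of distance.

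Applying $\varepsilon$-Random Rank Share to a leftmost and a rightmost agent gives
$$|\mathbb E f(x)-\mu_x|\le\varepsilon. \tag{1}$$
Let $x\wedge t$ be the profile with entries $\min(x_i,t)$. Its average is $t-L_x(t)$, so (1) yields
$$\mathbb E[t-f(x\wedge t)]\ge L_x(t)-\varepsilon. \tag{2}$$

## 5 Proportional Fairness with Constantly Many Sites

For $A\le B$ and $y\in[A,B]^n$, let
$$z=\operatorname{med}\Big(y_1,\dots,y_n,\;A+\tfrac1n(B-A),\dots,A+\tfrac{n-1}n(B-A)\Big),\qquad \zeta=\frac{z-A}{B-A},$$
with $\zeta=0$ if $A=B$. Let $\mathrm{Tri}(A,B;y)$ be the lottery that chooses $A$, $z$ and $B$ with probabilities $\frac{1-\zeta}2$, $\frac12$ and $\frac\zeta2$. Its mean is $z$.

**Definition 4.** The *ThreeSite* mechanism outputs $\mathrm{Tri}(x_{\min},x_{\max};x)$.

**Theorem 1.** *ThreeSite is universally anonymous, ex-post efficient, strategyproof in expectation and Strong Proportional in expectation. On two-group profiles it has the same lottery as AverageOrRandomRank-$\frac12$. On every profile, with probability at least $\frac12$, its realized location satisfies all the SPF inequalities.*

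*Proof.* Anonymity and efficiency are immediate. Strategyproofness follows from (F3) and Lemma 1(ii) below.

Suppose $k$ agents are at $\beta$ and the other $n-k$ are at $\alpha<\beta$, where $0<k<n$. Then $z$ is the $k$th phantom, so $z=\mu_x$ and $\zeta=k/n$. This is the lottery of AverageOrRandomRank-$\frac12$. The two groups have individual costs $\frac kn(\beta-\alpha)$ and $\frac{n-k}n(\beta-\alpha)$, as required. On unanimous profiles the cost is zero.

Finally, let $S$ lie in $[\alpha,\beta]$, and let $p$ and $q$ be the fractions of agents strictly left and strictly right of this interval. Both are at most $(n-|S|)/n$. For $i\in S$, Lemma 1(iii) gives
$$|x_i-z|\le\max\{\beta-\alpha,\ \max(p,q)(x_{\max}-x_{\min})\}.\qquad\square$$

The properties of $\mathrm{Tri}$ used above are as follows.

**Lemma 1.** *The lottery $\mathrm{Tri}(A,B;y)$ has these properties.*

*(i) Its cost at $t\in[A,B]$ is $\max\{(1-\zeta)(t-A),\ \zeta(B-t)\}$.*

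*(ii) Fix any $t$. Raising entries of $(A,B,y)$ that are at least $t$, while keeping $y\in[A,B]^n$, does not decrease the cost at $t$. The same holds for lowering entries that are at most $t$.*

*(iii) If fractions $p$ and $q$ of the entries of $y$ lie strictly left of $\alpha$ and strictly right of $\beta$, then*
$$\min\{\alpha,\ B-p(B-A)\}\le z\le\max\{\beta,\ A+q(B-A)\}.$$

*Proof.* (i) Call the two expressions $P$ and $Q$. Then $t-z=P-Q$, so the cost is $\frac12|P-Q|+\frac12(P+Q)$.

(ii) By reflection it suffices to consider raising. Mark the new values with primes, and note that $z'\ge z$. If $t\le A$, the old cost is $z-t$ and the new cost is at least $z'-t$. If $t>B$, nothing moves. So assume $A'=A<t\le B\le B'$.

If $t\le z$, the old cost is
$$(z-A)\frac{B-t}{B-A}\le(z'-A)\frac{B'-t}{B'-A},$$
and the right side is at most the new cost by (i).

If $t>z$, the old cost is $(1-\zeta)(t-A)$, so it suffices to show $\zeta'\le\zeta$. Now $\zeta$ is the median of the $2n-1$ numbers $(y_i-A)/(B-A)$ and $k/n$. At least $n$ of them are at most $\zeta$. None of these increases, because entries $y_i\le z$ do not move and $B'\ge B$. Hence $\zeta'\le\zeta$.

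(iii) The upper bound is trivial if $q=1$. Otherwise at most $qn$ entries and at most $n-1-qn$ phantoms exceed it, so the median does not. The lower bound is symmetric. $\square$

The next proposition shows that a mechanism of this kind cannot have fewer sites.

**Proposition 1.** *Let $f$ be strategyproof in expectation and Strong Proportional in expectation. At a profile with exactly two distinct locations, both locations are sites. Hence, if $f$ gives the average positive probability at such a profile, it uses at least three sites.*

ThreeSite does not satisfy SPF in expectation. At the profile $(0,\frac12,\dots,\frac12,1)$, the central agents pay $\frac14$, while SPF allows only $2/n$. We repair this by splitting the population at a median.

**Definition 5.** List every report twice and sort the list. Let $y^-$ be its first $n$ entries, $y^+$ its last $n$ entries, and $c$ the smallest entry of $y^+$. The *FiveSite* mechanism outputs the even mixture of $\mathrm{Tri}(x_{\min},c;y^-)$ and $\mathrm{Tri}(c,x_{\max};y^+)$.

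**Theorem 2.** *FiveSite uses at most five sites. It is universally anonymous, ex-post efficient and strategyproof in expectation, and it satisfies SPF in expectation.*

**Remark 1.** The results of this section also hold on $\mathbb R$, with the same proofs.

## 6 Matching Random Rank Exactly

By (1), Random Rank Share forces the expected location to be the average. This consequence alone forces a separate site for each agent on some profile.

**Theorem 3.** *Let $f$ be strategyproof in expectation on $[0,1]$, with $\mathbb Ef(x)=\mu_x$ for all $x$. For every $\gamma\in(0,1)$, there are a profile $x$ and $n$ disjoint intervals, each containing $f(x)$ with probability greater than $\frac{1-\gamma}{2n}$.*

*Consequently $f$ uses at least $n$ sites, and the supremum over $x$ of the entropy of $f(x)$ is at least $\frac12\log_2n+1-O(\frac{\log n}n)$ bits.*

*Proof.* Put $\theta=\gamma/(4n)$ and fix an integer $M>n(2/\theta+1)$. Give agent $i$ the window
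$$Z_i=\big(\theta^{i(M+1)},\ \theta^{(i-1)(M+1)}\big)$$
and the $M$ candidate locations $\theta^{(i-1)(M+1)+l}$, for $l=1,\dots,M$. The windows are disjoint. Call agent $i$ *deficient* at $x$ if $\Pr[f(x)\in Z_i]\le\frac{1-\gamma}{2n}$.

**Claim 1.** *For fixed reports of the others, agent $i$ is deficient at no more than $2/\theta+1$ of its candidate locations.*

*Proof of Claim 1.* Let $u_s$ be the cost function when $i$ reports $s$, and let $m=\frac1n\sum_{j\ne i}x_j$. Outputs are nonnegative, so $u_s(0)=m+s/n$. Define
$$g(s)=\frac{u_s(s)-m}{s}.$$
Since $u_s$ is $1$-Lipschitz, $|g(s)-1/n|\le1$.

Suppose $i$ is deficient at the candidate $s$, and let $t>s$ be another candidate. Let $\lambda=\inf Z_i$, so that $\lambda\le\theta s$ and $s\le\theta t$. Let $\sigma$ be the right derivative of $u_s$ at $\lambda$. The slope of $u_s$ is at least $\sigma-2$ on $[0,\lambda]$ and at least $\sigma$ afterwards. Therefore
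$$g(s)\ge \tfrac1n+\sigma-2\theta.$$
By deficiency and (F1), the slope of $u_s$ on $[0,t]$ is at most $\sigma+\frac{1-\gamma}n$. Strategyproofness gives $u_t(t)\le u_s(t)$, and so
$$g(t)\le\theta+\sigma+\tfrac{1-\gamma}n\le g(s)+3\theta-\tfrac\gamma n=g(s)-\theta.$$
Thus $g$ drops by at least $\theta$ between successive deficient candidates. Its values lie in an interval of length $2$, which proves the claim. $\square$

Place the agents independently and uniformly at their candidate locations. By Claim 1 and a union bound, some agent is deficient with probability at most $n(2/\theta+1)/M<1$. Hence there is a profile with no deficient agent.

For the entropy bound, extend the windows to a partition of $[0,1]$ into $n$ parts. The entropy of $f(x)$ is at least that of the part containing it. By concavity, this is at least the entropy of the $n$-point distribution with $n-1$ probabilities equal to $\frac{1-\gamma}{2n}$. Letting $\gamma\to0$ gives
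$$\frac{n-1}{2n}\log_2(2n)+\frac{n+1}{2n}\log_2\frac{2n}{n+1}=\tfrac12\log_2n+1-O\Big(\frac{\log n}n\Big).\qquad\square$$

Both bounds are tight. Random Rank uses $n$ sites, and AverageOrRandomRank-$\frac12$ has entropy at most $\frac12\log_2n+1$ on every profile.

## 7 Matching Random Rank Approximately

For $q\in(0,1]$, let $x(q)$ be the $\lceil qn\rceil$th largest report. Drawing uniformly from $x(1/k),x(2/k),\dots,x(1)$ is universally truthful. It satisfies $\frac1k$-Random Rank Share, because rounding $q$ up to a multiple of $1/k$ changes the monotone function $x(q)$ by at most $1/k$ on average. So $\lceil1/\varepsilon\rceil$ sites suffice. Our main theorem improves this exponentially.

**Theorem 4.** *Let $0<\varepsilon\le\frac12$. The following hold on $[0,1]$, with absolute implied constants.*

*(a) For every $n$, there is a universally anonymous mechanism that is strategyproof in expectation, satisfies $\varepsilon$-Random Rank Share, and uses $O(\log(1/\varepsilon))$ sites.*

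*(b) If $n\ge1/\varepsilon$, every mechanism that is strategyproof in expectation and satisfies $\varepsilon$-Random Rank Share uses $\Omega(\log(1/\varepsilon))$ sites.*

For (a) we construct the cost function directly. We start from a truthful convex function with a kink at each agent, and cover its kinks with a few lines. Each line acts as a proper scoring rule (see [8]) on an interval: an agent in that interval minimizes the line's height at its own location by reporting truthfully. The interval lengths vary as in a Whitney decomposition. Whether an interval may be used is decided by agents to its right, so an agent inside it cannot remove it.

A *grid interval* is an open interval $I=(\alpha,\alpha+\lambda)\subset\mathbb R$, where $\lambda=|I|$ is an integer power of $2$ and $\alpha$ is an integer multiple of $\lambda/16$. Put
$$\varphi(s,t)=(t-s)^++\tfrac12(s-t)^+.$$
The following lemma supplies the lines. Its proof gives an explicit formula for them.

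**Lemma 2.** *Each grid interval $I$ has a subinterval, called its core, and a function $h_I:\mathbb R^2\to\mathbb R$ with the following properties. The cores of the grid intervals of any one length cover $\mathbb R$, and:*

*(H1) $h_I(s,t)$ is affine in $t$, with slope in $[-\frac12,1]$. It equals $t-s$ if $s\le\inf I$, and $\frac12(s-t)$ if $s\ge\sup I$.*

*(H2) If $s,t\in I$, then $h_I(s,t)\le|I|$. Otherwise $h_I(s,t)\le\varphi(s,t)$.*

*(H3) If $t\in I$, then $h_I(s,t)$ does not decrease as $s$ moves away from $t$.*

*(H4) If $t$ is in the core of $I$, then $h_I(s,t)\ge\varphi(s,t)$ for all $s$. Moreover, $h_I(s,t)\ge h_J(s,t)$ for all $s$ and every grid interval $J$ with $|J|\le|I|/16$.*

*Proof of Theorem 4(a).* Let $T=\lceil\log_2(3/\varepsilon)\rceil$ and $\delta=2^{-T}$. Modify the profile by setting
$$y(q)=\begin{cases}1&0<q\le\delta,\\ \operatorname{med}(\delta,\,x(q),\,1-\delta)&\delta<q\le1-\delta,\\ 0&1-\delta<q\le1.\end{cases}$$
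Then $y$ is nonincreasing, and $\int_0^1|x(q)-y(q)|\,dq\le3\delta\le\varepsilon$. Define
$$L(t)=\int_0^1(t-y(q))^+dq,\qquad W(t)=\int_0^1(y(q)-t)^+dq.$$
We have $L+W\le D_x+\varepsilon$.

Let $a_j=y(2^{-j})$ for $0\le j\le T$. Note that $a_T=1$, and $a_j\le1-\delta$ for $j<T$. For $1\le j\le T$, define a block of ranks and a resolution by
$$Q_j=(2^{-j},2^{1-j}],\qquad \rho_j(t)=\frac18\sum_{l=j}^T4^{j-l}(a_l-t)^+.$$
The function $\rho_j$ is nonincreasing and $\frac16$-Lipschitz, and it is positive for $t<1$. Call a grid interval $I$ *$j$-admissible* if $|I|\le\rho_j(\sup I)$. For $t\in[0,1]$, set
$$\Phi_j(t)=\int_{Q_j}\varphi(y(q),t)\,dq,\qquad \ell_{j,I}(t)=\int_{Q_j}h_I(y(q),t)\,dq,$$
$$G_j(t)=\max\Big\{\Phi_j(t),\ \sup_{I\ j\text{-admissible}}\ell_{j,I}(t)\Big\},\qquad G^x(t)=\frac\delta2(1-t)+\sum_{j=1}^TG_j(t).$$
By (H2), intervals that do not contain $t$ can be ignored in the definition of $G_j(t)$.

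**Claim 2.** $L\le G^x\le L+W$ on $[0,1]$.

*Proof of Claim 2.* We have $\frac\delta2(1-t)+\sum_j\Phi_j(t)=L(t)+\frac12W(t)$, which gives the lower bound.

A $j$-admissible interval containing $t$ has length at most $\rho_j(t)$. So (H2) gives $G_j(t)\le\Phi_j(t)+2^{-j}\rho_j(t)$. Summing the excess terms,
$$\sum_{j=1}^T2^{-j}\rho_j(t)=\frac18\sum_{l=1}^T4^{-l}(a_l-t)^+\sum_{j=1}^l2^j\le\frac12\sum_{l=1}^T2^{-l-1}(a_l-t)^+\le\frac12W(t).$$
The last step uses $y\ge a_l$ on $(2^{-l-1},2^{-l}]$. $\square$

**Claim 3.** *If $x'$ differs from $x$ only in coordinate $i$, then $G^x(x_i)\le G^{x'}(x_i)$.*

*Proof of Claim 3.* Let $t=x_i$. Every $y(q)$ stays fixed or moves away from $t$. Indeed, if $y(q)$ rises, then $x(q)$ rises and was below $1-\delta$, so originally $y(q)\ge x(q)\ge t$ by (F3). The case where $y(q)$ falls is symmetric. In particular, $\Phi_j(t)$ does not decrease.

Let $I\ni t$ be $j$-admissible at $x$. Since $\sup I>t$, no term $(a_l-\sup I)^+$ decreases, so $I$ is still $j$-admissible at $x'$. By (H3), $\ell_{j,I}(t)$ does not decrease. Hence $G_j(t)$ does not decrease. $\square$

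**Claim 4.** *On $[0,1]$, the function $G^x$ is a maximum of $O(T)$ affine functions with slopes in $[-\frac12,1]$.*

*Proof of Claim 4.* Fix $j$ and let $b_j=\min(a_j,1-\delta)$. On $Q_j$, the values of $y$ lie in $E=[a_{j-1},b_j]$.

Fix $t\in[0,1)$. Since $\rho_j(t)>0$, a sufficiently short grid interval $I$ with $t$ in its core is admissible. By (H4), $\ell_{j,I}(t)\ge\Phi_j(t)$, and $\ell_{j,I}(t)\ge\ell_{j,J}(t)$ whenever $|J|\le|I|/16$. Only finitely many admissible intervals contain $t$ and are longer than $|I|/16$. Therefore $G_j(t)=\ell_{j,J}(t)$ for some admissible $J\ni t$. Choose a longest such $J$.

Let $K$ be a grid interval of length $16|J|$ with $t$ in its core. By (H4), $\ell_{j,K}(t)\ge\ell_{j,J}(t)$, so $K$ is not admissible. Thus
$$16|J|>\rho_j(\sup K)\ge\rho_j(t)-\tfrac{16}6|J|,$$
which gives $\rho_j(t)<19|J|$.

If $J$ misses $E$, then by (H1) $\ell_{j,J}$ is one of the two functions $\int_{Q_j}(t-y(q))\,dq$ and $\frac12\int_{Q_j}(y(q)-t)\,dq$. Otherwise take $s\in J\cap E$. Then $|J|\le\rho_j(s)\le20|J|$, and consequently
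$$\frac{\rho_j(b_j)}{20}\le|J|\le\rho_j(a_{j-1}),\qquad 0\le a_j-s\le8\rho_j(s)\le160|J|.$$
The second condition leaves $O(1)$ grid intervals of each length. Hence $G_j$ is a maximum of
$$O\Big(1+\log\frac{\rho_j(a_{j-1})}{\rho_j(b_j)}\Big)$$
of the lines $\ell_{j,J}$ on $[0,1)$. This extends to $t=1$, because $G_j$ is a supremum of $1$-Lipschitz functions and so is continuous.

These bounds telescope. For $j\ge2$ we have $b_{j-1}=a_{j-1}$ and $\rho_j(a_{j-1})=4\rho_{j-1}(b_{j-1})$. Therefore
$$\prod_{j=1}^T\frac{\rho_j(a_{j-1})}{\rho_j(b_j)}=4^{T-1}\frac{\rho_1(a_0)}{\rho_T(b_T)}\le4^{T-1}\frac{1/6}{\delta/8}\le8^T.$$
So the convex functions $G_j$ have $O(T)$ kinks in total. The slope bound follows from (H1) and $\delta+\sum_{j=1}^T2^{-j}=1$. $\square$

Let $1-x$ be the reflected profile, and define
$$u_x(t)=\max\{G^x(t),\ G^{1-x}(1-t)\}.$$
Reflection exchanges $L$ and $W$, so Claim 2 gives
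$$\max(L,W)\le u_x\le L+W\le D_x+\varepsilon.$$
Since $L(0)=W(1)=0$, it follows that $u_x(0)+u_x(1)=W(0)+L(1)=1$. By Claim 4 and (F1), $u_x$ is the cost function of a lottery on $[0,1]$ with $O(T)$ sites.

The mechanism outputs this lottery. It depends only on the sorted profile and satisfies $\varepsilon$-Random Rank Share. By Claim 3, a truthful report minimizes both terms of the maximum at the agent's location, so the mechanism is strategyproof in expectation. $\square$

*Proof of Theorem 4(b).* We may assume that $\varepsilon$ is small. By (F2) and (2), for all $x$ and $t$,
$$u_x(t)\ge u_{x\wedge t}(t)\ge L_x(t)-\varepsilon.$$
Put $v(t)=u_x(t)-(t-\mu_x)$. At every occupied location $t$ we then have
$$W_x(t)-\varepsilon\le v(t)\le2W_x(t)+\varepsilon. \tag{3}$$

Let $k$ be the largest integer with $32k\,5^k\le1/\varepsilon$. Then $k=\Theta(\log(1/\varepsilon))$ and $5^k\le n$. Place the agents on the points $t_j=j/k$, for $0\le j\le k$, so that exactly $N_j=\lfloor n5^{-j}\rfloor$ of them are at or above $t_j$. Since $N_j\ge5N_{j+1}$ and $N_k\ge1$, every $t_j$ is occupied, and
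$$w_j:=W_x(t_j)=\frac1{nk}\sum_{l=j+1}^kN_l\le\frac{N_j}{4nk}.$$
For $1\le j<k$, it follows that
$$w_{j-1}-4w_j=\frac{N_j}{nk}-3w_j\ge\frac{N_j}{4nk}\ge\frac{5^{-j}}{8k}>4\varepsilon.$$
Together with (3), this gives
$$v(t_{j-1})+v(t_{j+1})-2v(t_j)\ge w_{j-1}+w_{j+1}-4w_j-4\varepsilon>0.$$
So $u_x$ is not affine on $(t_{j-1},t_{j+1})$, and this interval contains a site. Taking the odd values of $j$ yields $\lfloor k/2\rfloor$ distinct sites. $\square$

**Remark 2.** The mechanism in Theorem 4(a) is exactly strategyproof in expectation. It meets Strong Proportionality and SPF only up to $\varepsilon$, and it need not be ex-post efficient.

The logarithmic bound cannot be achieved with universal truthfulness.

**Theorem 5.** *Let $0<\varepsilon\le\frac12$ and $n\ge1/\varepsilon$. Every universally truthful mechanism on $[0,1]$ satisfying $\varepsilon$-Random Rank Share uses $\Omega(\varepsilon^{-1/2})$ sites.*

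## 8 Conclusion and Future Directions

Under strategyproofness in expectation, the fairness axioms that motivated Random Rank need only constantly many sites. Matching Random Rank for every agent needs $n$ sites, and matching it within $\varepsilon$ needs $\Theta(\log(1/\varepsilon))$ sites in large populations.

Several questions remain. We have not determined whether two sites suffice for Strong Proportionality in expectation for every $n$. By Proposition 1, such a mechanism would have to agree with Random Rank on two-group profiles. We also do not know whether SPF is possible with fewer than five sites. For universally truthful mechanisms, there is a gap between $\Omega(\varepsilon^{-1/2})$ and $O(\varepsilon^{-1})$.

## References

[1] H. Aziz, A. Lam, B. E. Lee, and T. Walsh. Strategyproof and proportionally fair facility location. arXiv:2111.01566, 2021.

[2] H. Aziz, A. Lam, M. Suzuki, and T. Walsh. Random Rank: The one and only strategyproof and proportionally fair randomized facility location mechanism. *NeurIPS*, 2022. arXiv:2205.14798.

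[3] Z. Cai, D. D. Gao, P. Ramakrishnan, and K. Wang. Distortion of metric voting with bounded randomness. arXiv:2602.08871, 2026.

[4] I. Caragiannis, A. D. Procaccia, and N. Shah. Truthful univariate estimators. *ICML*, 2016.

[5] S. Dobzinski and S. Dughmi. On the power of randomization in algorithmic mechanism design. *SIAM Journal on Computing*, 42(6):2287–2304, 2013.

[6] M. Feldman and Y. Wilf. Strategyproof facility location and the least squares objective. *EC*, 2013.

[7] R. Freeman, D. M. Pennock, D. Peters, and J. W. Vaughan. Truthful aggregation of budget proposals. *Journal of Economic Theory*, 193:105234, 2021.

[8] T. Gneiting and A. E. Raftery. Strictly proper scoring rules, prediction, and estimation. *Journal of the American Statistical Association*, 102:359–378, 2007.

[9] I. Golomb and C. Tzamos. Truthful facility location with additive errors. arXiv:1701.00529, 2017.

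[10] J. Jia and B. Peng. Robust lottery compression for metric voting: A transfer principle for bounded randomness. arXiv:2608.26854, 2026.

[11] P. Lu, X. Sun, Y. Wang, and Z. A. Zhu. Asymptotically optimal strategy-proof mechanisms for two-facility games. *EC*, 2010.

[12] H. Moulin. On strategy-proofness and single peakedness. *Public Choice*, 35:437–455, 1980.

[13] A. D. Procaccia and M. Tennenholtz. Approximate mechanism design without money. *ACM Transactions on Economics and Computation*, 1(4), 2013.

[14] A. D. Procaccia, D. Wajc, and H. Zhang. Approximation-variance tradeoffs in facility location games. *AAAI*, 2018.

## Appendix A: Proof of Proposition 1

Let $k$ agents be at $\beta$ and $n-k$ at $\alpha<\beta$, where $0<k<n$. The two Strong Proportionality bounds sum to $\beta-\alpha$. By the triangle inequality, both are tight and $f(x)\in[\alpha,\beta]$ almost surely.

The same holds when the $k$ agents are located at any $t\in(\alpha,\beta)$. Hence (F2) gives
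$$u_x(t)\ge\frac{n-k}n(t-\alpha)\qquad(\alpha<t\le\beta),$$
with equality at $t=\beta$. The left derivative of $u_x$ at $\beta$ is therefore at most $1-k/n$. This derivative equals $1-2\Pr[f(x)=\beta]$, so $\beta$ is a site. By symmetry, so is $\alpha$. The average differs from both. $\square$

## Appendix B: Proof of Theorem 2

The two lotteries share the point $c$, so there are at most five sites. Anonymity and efficiency are immediate. Every input of each lottery is a fixed order statistic of $x$, so (F3) and Lemma 1(ii) give strategyproofness in expectation.

For SPF, unanimous profiles are trivial, so rescale to $x_{\min}=0$ and $x_{\max}=1$. Let $S$ lie in $[\alpha,\beta]$, put $r=\beta-\alpha$, and let $t$ be the location of a member of $S$. Let $p^\pm$ and $q^\pm$ be the fractions of $y^\pm$ strictly left of $\alpha$ and strictly right of $\beta$. Then
$$\tfrac12(p^-+p^++q^-+q^+)\le\frac{n-|S|}n. \tag{4}$$

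The argument uses only that $c$ separates the two halves, so by reflection we may assume $t\le c$. Let $z^\pm$ be the middle sites of the two lotteries, and let $C^\pm$ be their costs at $t$. Then $C^+=z^+-t$. By Lemma 1(i), $C^-=\max\{(1-\zeta)t,\ \zeta(c-t)\}$, where $z^-=\zeta c$.

*Case 1: $c\le\beta$.* Lemma 1(iii) gives
$$C^+\le\max(\beta,\,c+q^+)-t\le r+q^+,$$
$$C^-\le\max(c-z^-,\,c-t)\le\max(c-\alpha,\,p^-)\le r+p^-.$$

*Case 2: $c>\beta$.* Here $q^+=1$, so $C^+\le q^+-t$. Lemma 1(iii) gives
$$C^-\le\max(t,z^-)\le\max(\beta,q^-)\le t+r+q^-.$$

In both cases, (4) yields $\frac12(C^-+C^+)\le r+(n-|S|)/n$. $\square$

## Appendix C: Proof of Lemma 2

By the intermediate value theorem, there is $\tau\in(0.1,0.2)$ with
$$(1-\tau)\ln(1-\tau)=\tfrac12\tau\ln\tau.$$
Define
$$h(s,t)=\begin{cases}t-s&s\le0,\\ t-s-(1-t)\ln(1-s)&0<s\le\tau,\\ \frac12(s-t-t\ln s)&\tau<s<1,\\ \frac12(s-t)&s\ge1.\end{cases}$$
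For $I=(\alpha,\alpha+\lambda)$, put
$$h_I(s,t)=\lambda\,h\Big(\frac{s-\alpha}\lambda,\frac{t-\alpha}\lambda\Big).$$
The core of $I$ is the closed interval of length $\lambda/16$ centred at $\alpha+\tau\lambda$. For each $\lambda$, these cores cover $\mathbb R$. Since $\varphi$ is translation invariant and positively homogeneous, it suffices to treat $I=(0,1)$.

**(H1).** For $0<s\le\tau$, the slope in $t$ is $1+\ln(1-s)\in[0.77,1]$. For $\tau<s<1$, it is $-\frac12(1+\ln s)\in[-\frac12,0.66]$. The other cases are immediate.

**(H2).** For $s\notin(0,1)$, the function $h(s,\cdot)$ is one of the two affine functions whose maximum is $\varphi(s,\cdot)$. For $s\in(0,1)$, we claim that
$$h(s,0)\le s/2=\varphi(s,0),\qquad h(s,1)\le1-s=\varphi(s,1).$$
If $s\le\tau$, the second is an equality, and $h(s,0)=-s-\ln(1-s)\le s^2/(1-s)\le s/4$. If $s>\tau$, the first is an equality, and the second says $-\ln s\le3(1-s)$. This holds at $s=0.1$ and at $s=1$, and hence in between by convexity.

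Since $h$ is affine in $t$, we get $h(s,t)\le1$ for $t\in(0,1)$. The slope bounds in (H1) give $h(s,t)\le\varphi(s,t)$ for $t\le0$ and for $t\ge1$.

**(H3).** Fix $t\in(0,1)$. On the four pieces, $\partial h/\partial s$ equals
$$-1,\qquad\frac{s-t}{1-s},\qquad\frac{s-t}{2s},\qquad\frac12.$$
Each has the sign of $s-t$. The function is continuous at $s=0$ and $s=1$. Its jump from left to right at $s=\tau$ is an affine function of $t$. This jump vanishes at $t=\tau$ by the choice of $\tau$, and it has negative slope by the estimates in (H1). So it has the sign of $\tau-t$, as required.

**(H4).** Let $|t-\tau|\le\frac1{32}$, so that $0.068<t<0.25$. If $t\le\tau$, then $h(t,t)\ge t(1-t)>\frac1{16}$. If $t>\tau$, then $h(t,t)\ge0.05\ln4>\frac1{16}$. By (H3), $h(s,t)\ge\frac1{16}$ for every $s$.

If $s$ lies between $t$ and $\tau$, then $\varphi(s,t)\le\frac1{32}\le h(s,t)$. If $s$ is below both, then $h(s,t)\ge t-s=\varphi(s,t)$. If $s$ is above both, then $h(s,t)\ge\frac12(s-t)=\varphi(s,t)$.

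Thus $h_I(s,t)\ge\max\{\varphi(s,t),\,|I|/16\}$ whenever $t$ is in the core of $I$. By (H2), $h_J(s,t)\le\max\{\varphi(s,t),\,|J|\}$, which completes the proof. $\square$

## Appendix D: Proof of Theorem 5

Let $\Delta=1/(n-1)$ and $x_i=(i-1)\Delta$. Put $Y_i=f(x\wedge x_i)$, using the same realization of $f$ for every $i$. Then $Y_n=f(x)$.

The profiles $x\wedge x_{i-1}$ and $x\wedge x_i$ differ only for agents located at $x_{i-1}$ in the first. Each realization is strategyproof, so applying (F2) to it gives $|x_{i-1}-Y_{i-1}|\le|x_{i-1}-Y_i|$. Therefore
$$(x_i-Y_i)^2-(x_{i-1}-Y_{i-1})^2\ge2\Delta(x_i-Y_i)-\Delta^2.$$
Sum over $i=2,\dots,n$, take expectations, and apply (2). As $L_x$ is nondecreasing, we obtain
$$\mathbb E(1-f(x))^2\ge2\int_0^1L_x-2\varepsilon-\Delta.$$

From $|t-s|=2(t-s)^+-t+s$, we have
$$\int_0^1u_x=\mathbb E(1-f(x))^2-\tfrac12+\mathbb Ef(x),\qquad \int_0^1D_x=2\int_0^1L_x-\tfrac12+\mu_x.$$
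With (1), these give $\int_0^1(D_x-u_x)\le3\varepsilon+\Delta$.

The inequality $u_x\le D_x+\varepsilon$ holds at the agents' locations. It extends to all of $[0,1]$, because $u_x$ is convex and $D_x$ is affine between consecutive agents. Hence $\int_0^1|D_x-u_x|\le5\varepsilon+\Delta$.

Since $x_i\in[\frac{i-1}n,\frac in]$, the function $D_x$ is within $1/n$ of
$$P(t)=\int_0^1|t-s|\,ds=t^2-t+\tfrac12.$$
Using $\Delta\le2/n\le2\varepsilon$, we conclude that $\int_0^1|P-u_x|\le8\varepsilon$.

Let $c_0>0$ be the $L^1[0,1]$ distance from $t^2$ to the space of affine functions. On an interval of length $\lambda$, the corresponding distance is $c_0\lambda^3$, by scaling. If $f(x)$ has $k$ sites, then $[0,1]$ splits into at most $k+1$ intervals on which $u_x$ is affine. Writing $\lambda_j$ for their lengths,
$$8\varepsilon\ge c_0\sum_j\lambda_j^3\ge\frac{c_0}{(k+1)^2}.$$
Thus $k=\Omega(\varepsilon^{-1/2})$. $\square$
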